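# The Two-Weight Ideal Problem for Signed Posets: An Exponential Lower Bound for Reductions to Minimum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando, Fujishige and Nemoto reduced the minimum-weight ideal problem for a signed poset on $V$, with two weight functions satisfying $w^+\ge w^-$, to the ideal problem for an ordinary poset with at most $2|V|$ elements. If the inequality is waived at $k$ prescribed vertices, $2^k(2|V|+1)$ elements suffice. We show that $2^{\Omega(k)}$ elements can be necessary, even for signed posets of bounded degree and for weights that make the problem a bipartite matching problem. The bound holds for every reduction to minimum cut, or to submodular function minimization, that preserves the optimal value and whose objective function is affine in the weights. It follows from a polyhedral result. There are bipartite graphs with $k$ edges and maximum degree three whose perfect matching polytope needs $2^{\Omega(k)}$ variables in every extended formulation with at most two variables per inequality, whatever real coefficients are used. Both bounds are best possible up to the constant in the exponent.

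**Key words**: Signed posets, Ideals, Minimum cuts, Bipartite matchings, Extended formulations
**AMS subject classifications**: 90C27; 90C57, 06A07, 05C70
**Abbreviated title**: The two-weight ideal problem for signed posets

## 1. Introduction

Signed posets, due to V. Reiner [13], are bidirected graphs that obey analogues of antisymmetry and transitivity. Each arc $a$ of a *bidirected graph* $\mathcal P=(V,A;\partial)$ has a nonzero *boundary* $\partial a=\pm v\pm v'\in\mathbf R^V$, and it is a *selfloop* when $v=v'$. We call $\mathcal P$ a *signed poset* if

(i) no boundary is the negative of another,
(ii) whenever two boundaries have opposite signs at some vertex, their sum is a boundary,
(iii) half the sum of the boundaries of two selfloops at different vertices is a boundary.

A pair $(X,Y)$ of disjoint subsets of $V$ is an *ideal* if $\langle\partial a,\chi_X-\chi_Y\rangle\le0$ for all $a\in A$. For a pair $w=(w^+,w^-)$ of real functions on $V$, the *two-weight ideal problem* asks for

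$$\mathrm{opt}(w)=\min\{w^+(X)-w^-(Y)\mid (X,Y)\text{ is an ideal of }\mathcal P\}.\tag{1.1}$$

Ando, Fujishige and Nemoto [1] constructed an ordinary poset $\hat G(\mathcal P)$ on a subset of $V\times\{+,-\}$ with the following two properties.

(A1) Deleting from an order ideal all the pairs $(v,+),(v,-)$ that it contains leaves an order ideal.
(A2) The order ideals containing no such pair are exactly the sets $(X\times\{+\})\cup(Y\times\{-\})$ for the ideals $(X,Y)$ of $\mathcal P$.

Put $\hat w(v,+)=w^+(v)$ and $\hat w(v,-)=-w^-(v)$. If $w^+\ge w^-$, the deletion in (A1) does not increase the weight. Then (1.1) is a minimum-weight ideal problem for $\hat G(\mathcal P)$, which one minimum cut solves ([10]).

This construction needs the hypothesis. Take three vertices with the boundaries $v_1+v_2$, $v_1+v_3$, $v_2+v_3$, and let $w^+=-1$ and $w^-=0$. Then $\mathrm{opt}(w)=-1$, while $\hat G(\mathcal P)$ has an order ideal of weight $-3$. We ask whether some other small poset can do without the hypothesis, at least in cases where (1.1) is easy. We show that it cannot, even when (1.1) is a bipartite matching problem.

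In general (1.1) contains the stable set problem, whose polytope has no small extended formulation [2]. This says nothing about bipartite matching, which has a totally unimodular formulation of linear size. The impossibility results of Kolmogorov [9] and Iwamasa [7] for bisubmodular functions concern encodings that treat each variable separately. We allow arbitrary encodings, and this freedom matters: for planar bipartite graphs, face potentials describe the perfect matching polytope by a small system of difference constraints (cf. [11]).

The closest lower bounds that we know are the $2^{\Omega(n)}$ bounds for the perfect matchings of $K_{n,n}$. They are due to Fiorini and Pashkovich [3] for uncapacitated flow formulations, and to Hertrich and Stargalla [5] for tropical circuits with scalar multiplication. They concern other models, and their exponent is the square root of the number of edges, whereas ours is linear in it. Playing a matching against a cut and averaging over the crossing edges is an idea of Raz and Wigderson [12]. Representations of the symmetric group were applied to the Birkhoff polytope by Kane, Lovett and Rao [8].

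In Section 2 we define reductions, which must preserve the optimal value and be affine in $w$. We give the upper bound and relate reductions to linear systems with two variables per inequality. In Section 3 we show that a small system of this kind for a perfect matching polytope decomposes a certain matrix into matrices of small factorization norm. In Section 4 we find graphs of bounded degree for which no such decomposition exists, and deduce the $2^{\Omega(k)}$ bounds (Theorem 4.5).

## 2. Reductions to Ordinary Posets

For a poset $Q$ let $\mathcal I(Q)$ be the lattice of its order ideals. Let $\mathcal W$ be a set of weight pairs. A *reduction of size $N$* for $(\mathcal P,\mathcal W)$ consists of a poset $Q$ with $N$ elements and functions $g_w:\mathcal I(Q)\to\mathbf R$ $(w\in\mathcal W)$ such that

(R1) each $g_w$ is submodular,
(R2) for each $J\in\mathcal I(Q)$ the value $g_w(J)$ is an affine function of $w$,
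(R3) $\min g_w=\mathrm{opt}(w)$ for each $w\in\mathcal W$.

The construction of [1] is a reduction for $\{w\mid w^+\ge w^-\}$. The definition also covers minimum cuts in any network with $N$ inner vertices whose nonnegative capacities are affine in $w$. Nothing is required to be efficiently computable. Some condition like (R2) is indispensable, since otherwise $g_w$ could be the constant $\mathrm{opt}(w)$.

**Theorem 2.1**: *Let $K\subseteq V$, and let $\mathcal W_K$ be the set of all $w$ with $w^+(v)\ge w^-(v)$ for $v\notin K$. Then $(\mathcal P,\mathcal W_K)$ has a reduction of size at most $2^{|K|}(2|V|+1)$ in which $g_w(J)$ is a sum of weights of the elements of $J$.*

(Proof) Choose a sign $s_v$ for each $v\in K$, and delete from $\hat G(\mathcal P)$ the elements $(v,s_v)$ and everything above them. The possible choices give posets $Q_1,\dots,Q_m$, where $m=2^{|K|}$. By (A2), each ideal of $\mathcal P$ appears as an order ideal of some $Q_i$. An order ideal of $Q_i$ contains a pair $(v,+),(v,-)$ only for $v\notin K$, so by (A1) and (A2) its weight is at least $\mathrm{opt}(w)$.

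Now stack the posets as $Q_1\prec p_1\prec Q_2\prec\dots\prec p_{m-1}\prec Q_m$, giving the new element $p_i$ the weight $-\hat w(Q_i)$. The weights of the order ideals of the stack are exactly those of the order ideals of the $Q_i$. □

For the lower bound, let $G$ be a bipartite graph with edge set $E$ that has a perfect matching. Define $\mathcal P(G)$ on the vertex set $V=E$ by taking an arc with boundary $e+e'$ for each two adjacent edges $e,e'$. There are no negative coefficients and no selfloops, so (i)–(iii) hold.

If $(X,Y)$ is an ideal, then $X$ is a matching, and every matching $X$ gives the ideal $(X,E-X)$. Hence (1.1) is the weighted matching problem in $G$ for the weights in

$$\mathcal W^0=\{(w^+,w^-)\mid -2\le w^+\le0,\ w^-=0\}.\tag{2.1}$$

Let $\mathrm{PM}(G)\subseteq\mathbf R^E$ be the convex hull of the characteristic vectors of the perfect matchings. Call an affine function on $\mathbf R^N$ *binary* if it depends on at most two coordinates. Call a binary function *unit* if its nonzero coefficients, apart from the constant term, have the same absolute value.

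A *binary lift with $N$ variables* of a polytope consists of a polyhedron

$$R=\{z\in\mathbf R^N\mid \text{finitely many given binary functions are nonnegative at }z\}\tag{2.2}$$

and an arbitrary affine map $\rho$ from $R$ onto the polytope. It is a *unit lift* if the given functions are unit. Thus unit lifts are the systems $\langle\partial a,z\rangle\le c_a$ on bidirected graphs, with arbitrary real right-hand sides.

**Theorem 2.2**: *If $(\mathcal P(G),\mathcal W^0)$ has a reduction of size $N$, then $\mathrm{PM}(G)$ has a unit lift with at most $N$ variables.*

(Proof) Write $w^+=-\mathbf 1+u$ with $u\in[-1,1]^E$. By (R2), $g_w=g_0+\sum_e u_eg_e$ for some functions $g_0,g_e$. The minimizers of $g_0$ form a sublattice $\mathcal L$. On $\mathcal L$ the function $g_0$ is constant and both $g_0+g_e$ and $g_0-g_e$ are submodular, so $g_e$ is modular on $\mathcal L$.

For all sufficiently small $u$, the minimum of $g_w$ is attained in $\mathcal L$, and $\mathrm{opt}(w)$ is attained at a perfect matching. Subtracting the case $u=0$ from (R3) gives

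$$\min_{J\in\mathcal L}\sum_e u_eg_e(J)=\min_{x\in\mathrm{PM}(G)}\langle u,x\rangle.\tag{2.3}$$

By homogeneity (2.3) holds for all $u$. Hence $\mathrm{PM}(G)$ is the convex hull of the vectors $(g_e(J))_{e\in E}$, $J\in\mathcal L$.

By Birkhoff's representation theorem, $\mathcal L\cong\mathcal I(Q')$ for a poset $Q'$ with at most $N$ elements. Modular functions on $\mathcal I(Q')$ are affine in the characteristic vector. The convex hull of these vectors is given by $0\le z\le1$ and $z_p\ge z_q$ for $p\prec q$ (see [15]), which is a unit system. □

## 3. Systems with Two Variables per Inequality

We first arrange a linear dependence among binary functions so that its partial sums stay binary. The proof uses the doubling of variables from [1] and [6], and the standard decomposition of generalized circulations (see [4]).

**Lemma 3.1**: *Let $\ell_1,\dots,\ell_q$ be binary functions on $\mathbf R^N$, $N\ge1$, whose sum is identically zero. There are at most $2q$ sequences $(\delta_1,\dots,\delta_p)$, called strings, with lengths $p\le12N$ and partial sums $\phi_t=\delta_1+\dots+\delta_t$, such that:*

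*(a) Each term has a label $j$ and equals $\mu\ell_j$ for a multiplier $\mu>0$. For each $j$, the multipliers of the terms labelled $j$ in all the strings add up to $1$.*

*(b) In each string $\phi_p$ is identically zero.*

*(c) Each $\phi_t$ is assigned an ordered pair of coordinates, possibly equal, that includes those on which it depends. No pair is used more than $12$ times in one string.*

*(d) If all the $\ell_j$ are unit, then so are all the $\phi_t$.*

(Proof) Call the $2N$ functions $\pm z_i$ *literals*. Write the linear part of $\ell_j$ as $\alpha u+\beta v$ with literals $u,v$ and $\alpha,\beta>0$. If it involves fewer than two coordinates, we do so with $v=-u$.

Form a network on the literals with two arcs labelled $j$. The first goes from $-u$ to $v$, has gain $\beta/\alpha$ and receives the flow $\alpha/2$. The second goes from $-v$ to $u$, has gain $\alpha/\beta$ and receives the flow $\beta/2$. An arc of gain $g$ that receives $x$ delivers $gx$ to its head. We let this flow stand for the positive multiple of $\ell_j$ with linear part

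$$gx\cdot(\text{head})-x\cdot(\text{tail}).\tag{3.1}$$

Initially each of the two arcs stands for $\ell_j/2$. The inflow at a literal $u$ is half the sum of the coefficients of $u$ in our expressions, and the outflow is half the sum of those of $-u$. These are equal because $\sum_j\ell_j=0$, so flow is conserved.

The support of a nonzero conserved flow contains a simple cycle of gain $1$ or a *bicycle*. A bicycle consists of a simple cycle of gain greater than $1$, a simple cycle of gain less than $1$, and a simple path, possibly empty, from the first to the second. The three parts may overlap.

To see this, suppose that no cycle has gain $1$, and take a strong component that no arc enters. If all its cycles had gain less than $1$, there would be positive node weights $y$ with $g\,y_{\rm head}<y_{\rm tail}$ on its arcs. Its weighted inflow would then be less than its weighted outflow. So it contains a cycle of gain greater than $1$. Symmetrically, a strong component that is reachable from it and that no arc leaves contains a cycle of gain less than $1$.

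A cycle of gain $1$ carries a conserved flow. So does a bicycle: the first cycle creates an excess at the start of the path, the path moves it, and the second cycle absorbs it. Repeatedly subtracting the largest possible such flow decomposes our flow into at most $2q$ pieces.

List the terms of each piece in the order of traversal, starting each cycle of a bicycle at its end of the path. There are at most three stages, each with at most $2N$ terms. By (3.1) the linear parts telescope. On a cycle, a partial sum involves only the starting node and the current head. On the path it involves only the current head. This assigns pairs of coordinates, each at most twice per stage.

The total of each list is a constant, and these constants add up to zero. Lists with total zero are taken as strings. Otherwise take a list with positive total and one with negative total. Split one of them into two proportional copies if necessary, so that the totals cancel, and concatenate. Each such step uses up at least one list, and it changes partial sums only by constants. This proves (a)–(c).

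If all the $\ell_j$ are unit, every arc other than a loop has gain $1$, so the cycles of a bicycle are loops. The linear part of each partial sum is then a multiple of a literal or of a difference of two literals. This proves (d). □

The next identity expresses each term of a string through its interactions with the other terms. Let $\delta_1,\dots,\delta_p$ be real numbers with sum zero and partial sums $\phi_0=0,\phi_1,\dots,\phi_p=0$. Let $\psi_t=1$ if $\phi_t\ne0$ and $\psi_t=0$ otherwise. Put $\varepsilon_t=\psi_t-\psi_{t-1}$ and

$$m_{st}=\tfrac12\,\mathrm{sgn}(s-t)\,(\delta_s\varepsilon_t+\varepsilon_s\delta_t).\tag{3.2}$$

**Lemma 3.2**: *We have $m_{st}=-m_{ts}$ and $\sum_t m_{st}=\delta_s$. Moreover, $m_{st}=0$ whenever $\delta_s=0$ or $\delta_t=0$.*

(Proof) Antisymmetry is clear, and the last claim holds because $\delta_s=0$ implies $\varepsilon_s=0$. Since $\psi_0=\psi_p=0$, we have $\sum_t\mathrm{sgn}(s-t)\varepsilon_t=\psi_s+\psi_{s-1}$, and likewise $\sum_t\mathrm{sgn}(s-t)\delta_t=\phi_s+\phi_{s-1}$. Therefore

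$$\sum_tm_{st}=\tfrac12(\phi_s-\phi_{s-1})(\psi_s+\psi_{s-1})+\tfrac12(\psi_s-\psi_{s-1})(\phi_s+\phi_{s-1})=\phi_s\psi_s-\phi_{s-1}\psi_{s-1}.$$

This equals $\delta_s$, because $\phi_t\psi_t=\phi_t$. □

The *factorization norm* $\gamma_2(M)$ of a real matrix is the least $\gamma$ such that $M(x,y)=\langle\alpha(x),\beta(y)\rangle$ for Euclidean vectors with $\|\alpha(x)\|\le1$ and $\|\beta(y)\|\le\gamma$. It is a norm, and repeating rows or columns does not change it. The following estimate is known (see Tomon [17]).

**Lemma 3.3**: *Take finitely many points of $\mathbf R^2$ and at most $F$ affine functions on $\mathbf R^2$. The $0/1$ matrix that records which functions vanish at which points has $\gamma_2=O(F^{1/6})$. If the functions are unit, it has $\gamma_2\le3$.*

(Proof) Constant functions contribute at most $1$ to the norm, so we may consider distinct points and distinct lines. A $0/1$ matrix with at most $h$ ones in each row, or in each column, has $\gamma_2\le\sqrt h$. In the unit case each point lies on at most four lines.

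In general, the Szemerédi–Trotter theorem [16] says that $p$ points and $l$ lines have $O((pl)^{2/3}+p+l)$ incidences. For $l\le F$ this is $O(F^{1/3}(p+l))$. So we can delete the points and lines one at a time, each having $O(F^{1/3})$ incidences when it is deleted. This writes the matrix as a sum of two, with $O(F^{1/3})$ ones per row and per column, respectively. □

From now on $n$ is even, and the two sides of $G$, called *rows* and *columns*, are copies of $[n]=\{1,\dots,n\}$. We regard a perfect matching $\pi$ both as a permutation and as a set of edges. A *cut* is a pair $C=(S,T)$ of a set of $n/2$ rows and a set of $n/2$ columns. Define

$$E^+(C)=\{(i,j)\in E\mid i\in S,\ j\notin T\},\qquad E^-(C)=\{(i,j)\in E\mid i\notin S,\ j\in T\}.$$

A perfect matching $\pi$ has the same number $\nu(\pi,C)=|\pi(S)-T|$ of edges in each of these two sets.

A *crossing decomposition* of $G$ is a family of real matrices $M_{ef}$ $(e,f\in E)$, indexed by the perfect matchings and the cuts, such that

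(M1) $M_{ef}(\pi,C)=0$ unless $e\in\pi\cap E^+(C)$ and $f\in\pi\cap E^-(C)$,
(M2) $\sum_{e,f}M_{ef}(\pi,C)=\nu(\pi,C)$.

Its *norm* is $\max_{e,f}\gamma_2(M_{ef})$.

**Theorem 3.4**: *Suppose that $G$ has at least two perfect matchings and that $\mathrm{PM}(G)$ has a binary lift with $N$ variables. Then $G$ has a crossing decomposition of norm $O(N^2(4^nn^2N)^{1/6})$. If the lift is unit, there is one of norm $O(N^2)$. The implied constants are absolute.*

(Proof) If $R$ has empty interior, some nonconstant defining function vanishes on $R$, and we use it to eliminate a variable. This keeps the lift binary, and keeps it unit if it was. So we may assume that $R$ has an interior point. We still have $N\ge1$, since $\mathrm{PM}(G)$ is not a point.

For each perfect matching $\pi$ choose $z^\pi\in R$ that $\rho$ maps to its characteristic vector. Each coordinate $\rho_e$ of $\rho$ is nonnegative on $R$. By linear programming duality and Carathéodory's theorem,

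$$\rho_e=h_{e0}+h_{e1}+\dots+h_{eN}\tag{3.3}$$

identically, where $h_{e0}$ is a nonnegative constant and the other terms are nonnegative multiples of defining functions of $R$. In particular, all the $h_{ei}(z^\pi)$ are nonnegative, and their sum over $i$ is $1$ if $e\in\pi$ and $0$ otherwise.

Fix a cut $C$. The function $\sum_{e\in E^+(C)}\rho_e-\sum_{f\in E^-(C)}\rho_f$ vanishes on $R$, and hence identically. Apply Lemma 3.1 to the functions $h_{ei}$ $(e\in E^+(C))$ and $-h_{fi}$ $(f\in E^-(C))$. Say that a position in a string has *type* $e$ if its label is $(e,i)$ for some $i$. For $e\in E^+(C)$ and $f\in E^-(C)$ define

$$M_{ef}(\pi,C)=\sum_{\text{strings}}\ \sum_{s\text{ of type }e}\ \sum_{t\text{ of type }f}m_{st},\tag{3.4}$$

where $m_{st}$ is computed by (3.2) from the values of the terms at $z^\pi$. For all other $e,f$ put $M_{ef}(\pi,C)=0$.

If $e\notin\pi$, every term of type $e$ vanishes at $z^\pi$, and the same holds for $f$. So Lemma 3.2 gives (M1). Next, sum $\delta_s=\sum_tm_{st}$ over all the positions $s$ with types in $E^+(C)$, in all the strings. The left-hand side is $\nu(\pi,C)$, by Lemma 3.1(a) and (3.3). On the right, the pairs with both types in $E^+(C)$ cancel. This gives (M2).

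It remains to bound the norm. For an ordered pair $P$ of coordinates, consider all the partial sums assigned to $P$, over all cuts. There are $O(4^nn^2N)$ of them. By Lemma 3.3 there are vectors with

$$\langle\alpha_P(\pi),\beta_P(\phi)\rangle=[\phi(z^\pi)=0],\qquad\|\alpha_P(\pi)\|\le1,\qquad\|\beta_P(\phi)\|\le\Gamma.\tag{3.5}$$

Here brackets denote the indicator, and $\Gamma=O((4^nn^2N)^{1/6})$. In the unit case $\Gamma=3$, by Lemma 3.1(d). The concatenation $\alpha(\pi)$ of the $\alpha_P(\pi)$ has length at most $N$.

In (3.4), group the products $\delta_s\varepsilon_t$ by the label of $s$, and the products $\varepsilon_s\delta_t$ by the label of $t$. We obtain

$$M_{ef}(\pi,C)=\sum_{g\in\{e,f\}}\sum_{i=0}^Nh_{gi}(z^\pi)\,B_{gi}(\pi,C).\tag{3.6}$$

By Lemma 3.1(a), $B_{gi}(\cdot,C)$ is zero or a convex combination of functions $\frac12\sum_t\pm\varepsilon_t$, each summed over some positions of a single string. Since $\varepsilon_t=[\phi_{t-1}=0]-[\phi_t=0]$ and $\phi_0=\phi_p$, each of these functions has the form

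$$\sum_{t=1}^p\lambda_t\,[\phi_t(z^\pi)=0],\qquad|\lambda_t|\le1,$$

with coefficients independent of $\pi$.

Let $n_P$ be the number of partial sums of the string that are assigned to $P$. By (3.5), the last function is the inner product of $\alpha(\pi)$ with a vector whose squared length is at most $\Gamma^2\sum_Pn_P^2\le12\cdot12N\,\Gamma^2$. By convexity, $B_{gi}(\pi,C)=\langle\alpha(\pi),\beta_{gi}(C)\rangle$ with $\|\beta_{gi}(C)\|^2\le144N\Gamma^2$.

Thus (3.6) is the inner product of the concatenation of the vectors $h_{gi}(z^\pi)\alpha(\pi)$ with that of the vectors $\beta_{gi}(C)$. Their squared lengths are at most $2N^2$ and $288N(N+1)\Gamma^2$. Hence $\gamma_2(M_{ef})\le24N(N+1)\Gamma$. □

## 4. The Lower Bounds

A crossing decomposition distributes the total $\nu$ over $\nu^2$ pairs of edges, so its average on a pair is $1/\nu$. We show that this forces a large norm.

Write $n=2r+2$ with $r\ge1$. Let $\mathcal J$ be the family of the $r$-subsets of $[2r]$, and let $D=\binom{2r}r$. A permutation $\sigma\in S_{2r}$ acts on $\mathbf R^{\mathcal J}$ by the matrix $P_\sigma$ that sends the basis vector of $S$ to that of $\sigma(S)$. Let $U\subseteq\mathbf R^{\mathcal J}$ be spanned by the vectors

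$$v(S)=\prod_{i=1}^r\bigl(\chi_S(x_i)-\chi_S(y_i)\bigr),\tag{4.1}$$

where $\{x_1,y_1\},\dots,\{x_r,y_r\}$ is a partition of $[2r]$.

We use the following standard facts (see [14]).

(S1) $U$ is the irreducible module of shape $(r,r)$, and its dimension is $d=D/(r+1)$.
(S2) The functions on the $s$-subsets of a $b$-set form a sum of $\min(s,b-s)+1$ irreducible $S_b$-modules.
(S3) Irreducible real representations of products of symmetric groups are absolutely irreducible, and they are the tensor products of irreducible representations of the factors. By Schur orthogonality, the entries of such a representation by orthogonal matrices of order $d'$ are orthogonal functions on the group, each with mean square $1/d'$.

Let $\Pi$ be the orthogonal projection onto $U$. It commutes with every $P_\sigma$, so $\Pi(T,S)=\omega(|S-T|)$ for a function $\omega$ on $\{0,\dots,r\}$. Matrices are given the entrywise inner product and the corresponding norm $\|\cdot\|$.

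**Lemma 4.1**: *We have*

$$\sum_{S,T\in\mathcal J}\frac{\omega(|S-T|)}{1+|S-T|}=\frac d{r+1}.$$

(Proof) Let $\Phi(T,S)=1/(1+|S-T|)$. The sum is $\mathrm{tr}(\Phi\Pi)$, so it suffices to show that $\Phi v=v/(r+1)$ for the vectors (4.1).

If $T$ contains both or neither of some $x_i,y_i$, then exchanging these two shows that $(\Phi v)(T)=0=v(T)$. Otherwise there are $\binom rj$ sets $S$ with $v(S)\ne0$ and $|S-T|=j$, and each has $v(S)=(-1)^jv(T)$. Finally,

$$\sum_j\binom rj\frac{(-1)^j}{j+1}=\int_0^1(1-x)^r\,dx=\frac1{r+1}.\qquad\square$$

The next lemma is what allows us to use sparse graphs.

**Lemma 4.2**: *Let $H_1,H_2\le S_{2r}$ each be the group of all permutations that preserve every block of some partition of $[2r]$ into at most $m$ blocks of size at most $b$. Put $L=(b+1)^{2m}$. There is a function $\kappa\ge0$ on $S_{2r}$, with mean at most $L^2/d$, such that for every $\sigma$ and every $\mathcal J\times\mathcal J$ matrix $B$,*

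$$\mathbf E\,\langle\Pi P_{h_2\sigma h_1},B\rangle^2\le\kappa(\sigma)\,\|B\|^2,\tag{4.2}$$

*where $h_1\in H_1$ and $h_2\in H_2$ are independent and uniform.*

(Proof) The space of functions on all the subsets of $[2r]$ is the tensor product of the corresponding spaces for the blocks. By (S2), each factor has at most $(b+1)^2$ irreducible summands. Hence $U$ is an orthogonal sum of at most $L$ irreducible $H_1$-modules $U_i$. It is also an orthogonal sum of at most $L$ irreducible $H_2$-modules $U'_j$. Denote their dimensions by $d_i$ and $d'_j$.

In orthonormal bases, let $X_{ji}(\sigma)$ and $B_{ji}$ be the blocks of $P_\sigma$ and $B$ from $U_i$ to $U'_j$. Define

$$\kappa(\sigma)=\sum_{i,j}\frac{\|X_{ji}(\sigma)\|^2}{d_id'_j}.$$

By (S3) for $U$, each summand has mean $1/d$ over $\sigma$. This gives the bound on the mean.

The inner product in (4.2) is $\sum_{i,j}\langle h_2X_{ji}(\sigma)h_1,B_{ji}\rangle$. By (S3) for $U_i$ and $U'_j$, the term $(i,j)$ has mean square $\|X_{ji}(\sigma)\|^2\|B_{ji}\|^2/(d_id'_j)$. Apply the triangle inequality for the root mean square, and then the Cauchy–Schwarz inequality. Since $\sum_{i,j}\|B_{ji}\|^2\le\|B\|^2$, we get (4.2). □

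We now construct the graphs. Fix $b\ge2$, and partition $[n]$ into $m=\lceil n/b\rceil$ blocks of size at most $b$. Let $H\le S_n$ be the group of all permutations that preserve every block.

For $\tau\in S_n$, let $G_\tau$ join row $i$ to column $j$ whenever $\tau$ maps some element of the block of $i$ into the block of $j$. Its degrees are at most $b^2$. Every member of $H\tau H$ is a perfect matching of $G_\tau$, so there are at least two perfect matchings.

**Theorem 4.3**: *There is a $\tau$ such that every crossing decomposition of $G_\tau$ has norm at least $2^{n/2}\,n^{-3}\,(b+1)^{-2\lceil n/b\rceil}$.*

(Proof) Let $e,f$ be disjoint edges of $K_{n,n}$. Identify the remaining rows with $[2r]$, and the remaining columns likewise. A permutation $\pi$ containing $e$ and $f$ then induces some $\pi_{ef}\in S_{2r}$.

Let $H_1$ consist of the members of $H$ that fix the rows of $e$ and $f$, and let $H_2$ consist of those that fix their columns. Let $\kappa_{ef}$ be the function that Lemma 4.2 gives for these groups, with $L=(b+1)^{2m}$. Write $\mathbf E_\pi$ for the mean over $\pi=h'\tau h$, where $h,h'\in H$ are independent and uniform. Put

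$$Z(\tau)=\mathbf E_\pi\sum_{e,f\in\pi,\ e\ne f}\sqrt{\kappa_{ef}(\pi_{ef})}.$$

If $\tau$ is uniform, then so is $\pi$, and so is $\pi_{ef}$ given that $e,f\in\pi$. Hence the mean of $Z$ is at most $n(n-1)L/\sqrt d$. Fix a $\tau$ with

$$Z(\tau)\le n(n-1)L/\sqrt d.\tag{4.3}$$

Let $(M_{ef})$ be a crossing decomposition of $G_\tau$ of norm $\gamma$. Define $W(\pi,C)=\omega(\nu(\pi,C)-1)$ if $\nu(\pi,C)\ge1$, and $W(\pi,C)=0$ otherwise.

For distinct $e,f\in\pi$, consider the cuts with $e\in E^+(C)$ and $f\in E^-(C)$. Deleting the rows and columns of $e$ and $f$ identifies these cuts with the pairs $(S,T)\in\mathcal J\times\mathcal J$. For them,

$$\nu(\pi,C)=1+|\pi_{ef}(S)-T|,\qquad W(\pi,C)=(\Pi P_{\pi_{ef}})(T,S).\tag{4.4}$$

Write a nonzero $\nu(\pi,C)$ as the sum of $1/\nu(\pi,C)$ over the $\nu(\pi,C)^2$ pairs $e\in\pi\cap E^+(C)$, $f\in\pi\cap E^-(C)$. Then (4.4) and Lemma 4.1 give, for every $\pi$,

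$$\sum_CW(\pi,C)\,\nu(\pi,C)=n(n-1)\frac d{r+1}.\tag{4.5}$$

Now fix $e,f$, and write $M_{ef}(\pi,C)=\sum_l\alpha_l(\pi)\beta_l(C)$ with $\sum_l\alpha_l(\pi)^2\le1$ and $\sum_l\beta_l(C)^2\le\gamma^2$. The restriction of $\beta_l$ to the cuts just considered is a $\mathcal J\times\mathcal J$ matrix $B_l$, and $\sum_l\|B_l\|^2\le D^2\gamma^2$. If $e,f\in\pi$, then (M1), (4.4) and the Cauchy–Schwarz inequality give

$$\Bigl|\sum_CW(\pi,C)M_{ef}(\pi,C)\Bigr|\le\Bigl(\sum_l\langle\Pi P_{\pi_{ef}},B_l\rangle^2\Bigr)^{1/2}.$$

Otherwise the left-hand side is zero.

Replacing $\pi$ by $h_2\pi h_1$, with $h_1\in H_1$ and $h_2\in H_2$, preserves both its distribution and the event $e,f\in\pi$. Averaging over $h_1,h_2$, and using (4.2) and the concavity of the square root, we get

$$\mathbf E_\pi\Bigl|\sum_CW(\pi,C)M_{ef}(\pi,C)\Bigr|\le D\gamma\;\mathbf E_\pi\Bigl([e,f\in\pi]\sqrt{\kappa_{ef}(\pi_{ef})}\Bigr).$$

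Sum this over $e,f$. By (M2) and (4.5), we obtain $n(n-1)d/(r+1)\le D\gamma Z(\tau)$. Together with (4.3) and $d=D/(r+1)$, this gives

$$\gamma\ge\frac{\sqrt d}{(r+1)^2L}.$$

Since $d\ge4^r/n^2$ and $r+1=n/2$, the claim follows. □

**Theorem 4.4**: *For every $\eta>0$ there is a $\Delta$ with the following property. For each sufficiently large even $n$, there is a bipartite graph $G$ with $n$ rows, $n$ columns, maximum degree at most $\Delta$ and a perfect matching, such that*

*(a) every unit lift of $\mathrm{PM}(G)$ has at least $2^{(1/4-\eta)n}$ variables,*

*(b) every binary lift of $\mathrm{PM}(G)$ has at least $2^{(1/13-\eta)n}$ variables.*

(Proof) Choose $b\ge2$ with $2\log_2(b+1)/b<\eta$, put $\Delta=b^2$, and take the graph of Theorem 4.3. For large $n$, each of its crossing decompositions has norm at least $2^{(1/2-\eta)n}$. By Theorem 3.4, a unit lift has $N^2=\Omega(2^{(1/2-\eta)n})$, and a binary lift has $N^{13/6}n^{1/3}2^{n/3}=\Omega(2^{(1/2-\eta)n})$. Both claims follow for large $n$. □

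A face of a polytope inherits a lift with the same variables, by turning some of the inequalities into equations. Hence (a) and (b) also hold for the Birkhoff polytope $\mathrm{PM}(K_{n,n})$, that is, for the assignment problem.

**Theorem 4.5**: *There is a constant $c>0$ such that, for each sufficiently large $k$, some bipartite graph $G'$ with $k$ edges, maximum degree at most three and a perfect matching has the following properties.*

*(a) Every binary lift of $\mathrm{PM}(G')$ has at least $2^{ck}$ variables.*

*(b) The signed poset $\mathcal P(G')$ has $k$ vertices, each incident to at most four arcs, and every reduction for $(\mathcal P(G'),\mathcal W^0)$ has size at least $2^{ck}$.*

(Proof) Apply Theorem 4.4 with $\eta=1/26$. Let $n$ be the largest even number with $5\Delta n\le k$, and let $G$ be the resulting graph.

Replace each vertex of degree $j$ by a path $x_1,y_1,x_2,\dots,y_{j-1},x_j$, and attach its $i$th edge to $x_i$. The new graph is bipartite, has degrees at most three, and has at most $5\Delta n$ edges. In a perfect matching the vertices $y_i$ use all but one of the $x_i$, so the original edges in it form a perfect matching of $G$. Conversely, every perfect matching of $G$ extends to the new graph.

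Add isolated edges to reach $k$ edges, and call the result $G'$. Then $\mathrm{PM}(G')$ projects onto $\mathrm{PM}(G)$, so each of its binary lifts has at least $2^{n/26}$ variables. This proves (a). Each edge of $G'$ is adjacent to at most four others, and (b) follows from (a) and Theorem 2.2. □

Since $\mathcal W^0\subseteq\mathcal W_K$ for $K=V$, Theorem 4.5(b) shows that the factor $2^{|K|}$ in Theorem 2.1 cannot be replaced by $2^{o(|K|)}$. Theorem 4.5(a) is also optimal up to the constant $c$. Indeed, every $0/1$ polytope in $\mathbf R^k$ is an affine image of the simplex $1\ge z_1\ge\dots\ge z_N\ge0$ for some $N<2^k$. With three variables per inequality, by contrast, $k$ variables suffice, because $\mathrm{PM}(G')$ is defined by nonnegativity and the degree equations.

The graphs are obtained by an averaging argument, so they are not explicit, and we have not optimized the constants. The results do not exclude algorithms that compute several minimum cuts, or that process the weights nonlinearly before building the network.
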